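# A short proof of the error bound for logistic regression with $L_1$ and Sobolev regularizations

Claude

*Autonomous unpublished manuscript*

## Abstract

An and Zhang obtained a nonasymptotic $L_1$ error bound for logistic regression with image covariates under a combined $L_1$ and Sobolev penalty. Their proof rests on empirical process theory. We give a short, self-contained proof of the same theorem, with the same assumptions and constants. It uses one application of Hoeffding's inequality with a union bound, and one Taylor expansion. The argument also removes the additive remainder from the bound and improves its constants.

## Introduction

Regularized logistic regression is a standard tool for classification when there are more covariates than observations. For image covariates, An and Zhang [1] combined an $L_1$ penalty, which selects pixels, with a Sobolev penalty, which smooths neighboring coefficients. Their main theorem bounds the $L_1$ estimation error under a condition on the population second moment matrix of the covariates.

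The proof in [1] follows the scheme of Bunea [2] and controls the centered empirical loss uniformly in the parameter. It applies the bounded differences inequality to the supremum of a ratio process. It bounds the mean of this supremum by a lemma of Wegkamp [3], whose proof needs symmetrization, the contraction principle, a maximal inequality and peeling. It then bounds the excess risk from below by an inequality of Steinwart [4]. Related results for random designs also use empirical process methods. For example, [5] treated the lasso with Lipschitz losses, and [6] treated the weighted logistic lasso.

Another line of work uses the gradient of the empirical loss at the true parameter together with its curvature. [7] developed this approach for general regularized M-estimators. [8] and [9] obtained bounds for logistic regression under conditions on the sample Hessian and an upper limit on the penalty level. [10] transferred such conditions from a population matrix to a sample matrix by comparing entries, at the price of a restriction on the sparsity. [11] used a similar transfer in the Cox model. [12] absorbed an error term quadratic in the $L_1$ norm into the penalty, assuming restricted strong convexity, an $L_1$ constraint on the estimator and a lower bound on the sample size. The theorem of [1] has none of these additional hypotheses.

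In this paper, we show that the second approach proves the theorem of [1] in full. We borrow the gradient argument from [7–9], the entrywise comparison from [10], and the absorption from [12]. As in [1, 2], we first obtain a crude bound on the error, and we bound the bias of the Sobolev term as in [1]. Our contribution is to combine these devices so that no additional hypothesis is needed. A single inequality places the error both in a cone and in a fixed $L_1$ ball. On that ball, replacing the sample matrix by the population matrix costs at most one sixth of the penalty level times the $L_1$ error, whatever the sample size and the sparsity. Hence only finitely many sample means have to be controlled, and all the empirical process steps above, as well as the inequality of [4], drop out.

Section 2 gives the model, the assumptions and the results, and Section 3 concludes. The Appendix contains the proofs.

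## Methodology

### Model setup

Let $(X_i,Y_i)$, $1\le i\le n$, be independent and identically distributed. Here $X_i=(x_{ij})\in\mathbb R^{pq}$ is a vectorized $p\times q$ image and $Y_i\in\{-1,+1\}$ is its label. The model is

$$P_i=P(Y_i=+1\mid X_i)=\frac1{1+e^{-X_i^T\beta^*}}. \tag{1}$$

The logistic loss $\phi(u)=\ln(1+e^{-u})$ satisfies

$$\phi'(u)=-\frac1{1+e^u},\qquad \phi''(u)=\frac1{(1+e^u)(1+e^{-u})}.$$

### Estimation

For a coefficient image with vectorization $\beta$, let $D\beta$ list the differences between vertically or horizontally adjacent entries. The squared Sobolev norm of the image is $\beta^TK\beta$, where $K=D^TD$ is positive semidefinite. The estimator $\hat\beta$ is any minimizer of

$$Q(\beta)=H(\beta)+\lambda_2\|\beta\|_1,\qquad H(\beta)=\frac1n\sum_{i=1}^n\phi(Y_iX_i^T\beta)+\lambda_1\beta^TK\beta, \tag{2}$$

with $\lambda_1\ge0$ and $\lambda_2>0$. A minimizer exists because $Q$ is continuous and $Q(\beta)\ge\lambda_2\|\beta\|_1$.

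### Theoretical properties

Write $I^*=\{j:\beta_j^*\ne0\}$, $k^*=|I^*|$ and $\Sigma=E(X_iX_i^T)$. The assumptions are those of [1], with positive constants $L$, $C$ and $C_0$.

**Assumption 1.** $|x_{ij}|\le L$ for all $i$ and $j$.

**Assumption 2.** $\|\beta^*\|_1\le C$.

**Assumption 3.** The largest eigenvalue of $K$ is at most $C_0$.

**Assumption 4.** For given $\alpha$ and $\epsilon$, there is $b\in(0,1]$ such that $v^T\Sigma v\ge b\sum_{j\in I^*}v_j^2-\epsilon$ for all $v$ in

$$V_{\alpha,\epsilon}=\Big\{v\in\mathbb R^{pq}:\sum_{j\notin I^*}|v_j|\le\alpha\sum_{j\in I^*}|v_j|+\epsilon\Big\}.$$

Assumption 4 is the population version of Condition Stabil [2]. In [1] it is required with probability one, which is the same requirement because $\Sigma$ is not random.

**Theorem 1** (An and Zhang [1]). *Let $0<\delta\le1$ and $d=\max\{pq,n\}$. Suppose that*

$$\lambda_2\ge3\left(7L\sqrt{\frac{2\ln(2d)}n}+\frac L{2d}+2L\sqrt{\frac{-2\ln\delta}n}\right) \tag{3}$$

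*and $\lambda_1=\lambda_2/(6CC_0)$. Suppose also that Assumptions 1–4 hold with $\alpha=5$ and $\epsilon=\frac{\ln2}{2^d}\cdot\frac3{\lambda_2}$. Put $A=8CL$ and $s=(1+e^A)^{-4}$. Then*

$$P\left(\|\hat\beta-\beta^*\|_1\le\frac{3k^*\lambda_2}{sb}+\Big(1+\frac{3s}{\lambda_2}\Big)\epsilon\right)>1-\delta.$$

The proof in the Appendix leaves some slack in the constants. Removing part of it gives a stronger statement.

**Corollary 1.** *Let $0<\delta\le1$, and let Assumptions 1–4 hold with $\alpha=3$ and some $\epsilon\ge0$. If*

$$\lambda_2>6L\sqrt{\frac{2\ln(4p^2q^2/\delta)}n}\qquad\text{and}\qquad 0\le\lambda_1\le\frac{\lambda_2}{6CC_0},$$

*then $\|\hat\beta-\beta^*\|_1\le24e^{3CL}k^*\lambda_2/b$ with probability greater than $1-\delta$.*

The hypotheses of Theorem 1 imply those of Corollary 1. In the conclusion, the term in $\epsilon$ disappears and the factor $1/s>e^{32CL}$ is replaced by the smaller factor $8e^{3CL}$.

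## Conclusion

The error bound of [1] follows from entrywise concentration of the score and of the sample second moment matrix, and the rest of the proof is deterministic. The matrix $K$ enters only through positive semidefiniteness and Assumption 3, so the proof also covers the elastic net and graph Laplacian penalties. It does use the second derivative of the loss. Unlike the method of [3], it therefore does not extend directly to hinge-type losses.

## Appendix: Proof of Theorem 1

The only probabilistic tool is the following classical inequality [13]. We include its standard proof.

**Lemma 1** (Hoeffding's inequality). *If $Z_1,\dots,Z_n$ are independent and identically distributed with $|Z_i|\le M$, then for $t>0$,*

$$P\Big(\Big|\frac1n\sum_{i=1}^nZ_i-EZ_1\Big|>Mt\Big)\le2e^{-nt^2/2}.$$

*Proof.* Rescale so that $M=1$, and let $\psi(u)=\ln Ee^{u(Z_1-EZ_1)}$. Then $\psi(0)=\psi'(0)=0$. Also $\psi''(u)\le1$, since it is the variance of $Z_1\in[-1,1]$ under an exponentially tilted law. Thus $\psi(\pm t)\le t^2/2$, and Markov's inequality bounds the two tails by $e^{n\psi(\pm t)-nt^2}\le e^{-nt^2/2}$. ∎

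**Proof of Theorem 1.** Write $\lambda=\lambda_2$ and $h=\hat\beta-\beta^*$.

*Step 1: concentration.* Let

$$g=\frac1n\sum_{i=1}^n\phi'(Y_iX_i^T\beta^*)Y_iX_i,\qquad\hat\Sigma=\frac1n\sum_{i=1}^nX_iX_i^T.$$

Given $X_i$, the factor $\phi'(Y_iX_i^T\beta^*)Y_i$ equals $P_i-1$ with probability $P_i$, and equals $P_i$ otherwise. Hence $Eg=0$. Together, $g$ and $\hat\Sigma$ have at most $2d^2$ entries, which are sample means of variables bounded by $L$ and $L^2$ respectively.

Take $t=\lambda/(6L)$. By (3), $t\sqrt{n/2}\ge\frac72\sqrt{\ln(2d)}+\sqrt{-\ln\delta}$, and squaring gives $nt^2/2>\ln(4d^2/\delta)$. By Lemma 1 and a union bound, the event

$$\|g\|_\infty\le\frac\lambda6,\qquad\max_{j,k}|\hat\Sigma_{jk}-\Sigma_{jk}|\le\frac{L\lambda}6 \tag{4}$$

fails with probability at most $4d^2e^{-nt^2/2}<\delta$. From now on we assume (4).

*Step 2: the basic inequality.* Assumptions 2 and 3 give $\|K\beta^*\|_\infty\le\|K\beta^*\|_2\le C_0\|\beta^*\|_2\le CC_0$. Therefore

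$$\|\nabla H(\beta^*)\|_\infty=\|g+2\lambda_1K\beta^*\|_\infty\le\frac\lambda6+\frac\lambda3=\frac\lambda2.$$

The remainder $R=H(\hat\beta)-H(\beta^*)-h^T\nabla H(\beta^*)$ is nonnegative because $H$ is convex. From $Q(\hat\beta)\le Q(\beta^*)$ we get

$$R\le\frac\lambda2\|h\|_1+\lambda\|\beta^*\|_1-\lambda\|\beta^*+h\|_1. \tag{5}$$

Add $\frac\lambda2\|h\|_1$ to both sides, and use $|x|+|y|-|x+y|\le2\min\{|x|,|y|\}$ in each coordinate:

$$R+\frac\lambda2\|h\|_1\le2\lambda\sum_{j\in I^*}\min\{|h_j|,|\beta_j^*|\}. \tag{6}$$

Since $R\ge0$, this gives both $\|h\|_1\le4C$ and $\|h\|_1\le4\sum_{j\in I^*}|h_j|$. The second inequality says that $h\in V_{3,0}\subset V_{5,\epsilon}$.

*Step 3: curvature.* Every $\beta$ on the segment from $\beta^*$ to $\hat\beta$ has $\|\beta\|_1\le5C$. Hence $|X_i^T\beta|\le A$ and $\phi''(Y_iX_i^T\beta)\ge(1+e^A)^{-2}\ge2s$. As $K$ is positive semidefinite, Taylor's theorem gives $R\ge s\,h^T\hat\Sigma h$. By (4) and Assumption 4,

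$$R\ge s\,h^T\Sigma h-\frac{sL\lambda}6\|h\|_1^2\ge sb\sum_{j\in I^*}h_j^2-s\epsilon-\frac\lambda6\|h\|_1, \tag{7}$$

where we used $sL\|h\|_1\le sA\le1$. Substituting (7) into (6) yields

$$\frac\lambda3\|h\|_1\le\sum_{j\in I^*}\big(2\lambda|h_j|-sb\,h_j^2\big)+s\epsilon\le\frac{k^*\lambda^2}{sb}+s\epsilon,$$

because $2\lambda x-sbx^2\le\lambda^2/(sb)$ for every real $x$. Thus on the event (4),

$$\|\hat\beta-\beta^*\|_1\le\frac{3k^*\lambda_2}{sb}+\frac{3s}{\lambda_2}\epsilon, \tag{8}$$

which implies the stated bound. ∎

**Proof of Corollary 1.** Step 1 applies with $pq$ in place of $d$, since the condition on $\lambda_2$ says exactly that $nt^2/2>\ln(4p^2q^2/\delta)$. Step 2 needs only $0\le2\lambda_1CC_0\le\lambda/3$, and again gives $\|h\|_1\le4C$ and $h\in V_{3,0}$. We make two changes in Step 3.

First, $rh\in V_{3,\epsilon}$ for every $r>0$. Apply Assumption 4 to $rh$, divide by $r^2$ and let $r\to\infty$. This gives $h^T\Sigma h\ge b\sum_{j\in I^*}h_j^2$, so $\epsilon$ may be replaced by $0$.

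Second, (5), $R\ge0$ and $\|h\|_1\le\|\hat\beta\|_1+\|\beta^*\|_1$ give $\|\hat\beta\|_1\le3C$. Hence $|X_i^T\beta|\le3CL$ on the segment. Put $s_0=e^{-3CL}/8$. Since $\phi''(u)\ge e^{-|u|}/4$, we have $\phi''(Y_iX_i^T\beta)\ge2s_0$ on the segment. Also $s_0L\|h\|_1\le4CLs_0\le1$. These are the only two properties of $s$ used in Step 3, so (8) holds with $s_0$ in place of $s$ and with $\epsilon=0$. ∎
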